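\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}

\title{A comparison theorem for concave log-likelihoods and exact consistency conditions for Fr\'echet and generalized Pareto regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\crefname{condition}{Condition}{Conditions}
\Crefname{condition}{Condition}{Conditions}
\crefname{equation}{Eq.}{Eqs.}
\Crefname{equation}{Eq.}{Eqs.}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\qr}{\mathsf{Q}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rp}{\reals^p}
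\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\bd}{\bbeta_\dagger}
\newcommand{\ad}{\alpha_\dagger}
\newcommand{\xd}{\xi_\dagger}
\newcommand{\td}{\theta_\dagger}
\newcommand{\est}{\hat\theta_n}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bh}{\bm h}
\newcommand{\bq}{\bm q}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bX}{\bm X}

\begin{document}

\maketitle

\begin{abstract}
Consistency of maximum likelihood in extreme value regression has been proved under restrictions on the parameter space or on the sampling of the covariates. We remove such restrictions by means of a general comparison theorem. Consider a finite-dimensional dominated model with a concave log-likelihood, arbitrary dependence, and any competing estimator. At Lebesgue-almost every parameter, almost surely on the event that the competitor converges to the true value, the unrestricted maximum likelihood estimator does so too, and the limit superior of its error, under any data-dependent normalization, is at most twice that of the competitor. The factor two is optimal. We then settle the consistency problem, at every parameter, for Fr\'echet and generalized Pareto regression with log-linear scale, unknown constant shape and an arbitrary fixed design of full rank. The generalized Pareto model is assumed to have an intercept and a true shape above $-1$, and its likelihood is maximized over all coefficients and all shapes in $[-1,\infty)$. In both models, maximum likelihood is strongly consistent for a linear combination of the coefficients if and only if that combination can be estimated consistently at all. The resulting design condition is the one for least squares, except for generalized Pareto shapes at most $-1/2$, where it is explicit and strictly weaker.
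\end{abstract}

\section{Introduction}
\label{sec:introduction}

Regression models for extremes describe how the law of a block maximum, or of an excess over a high threshold, changes with time or with other covariates. The usual specification is a Fr\'echet, Generalized Extreme Value (GEV) or Generalized Pareto (GP) distribution with a log-linear scale \citep{DavisonSmith1990}, fitted by the \emph{Conditional Maximum Likelihood Estimator} (CMLE). Proofs that this estimator is consistent are recent. \citet{BucherSegersStaud2025} treat GEV and GP models with a compact parameter set, a compact covariate set and a design whose empirical distribution converges. \citet{ReverbelSegers2026} dispense with compactness for the Fr\'echet model with independent and identically distributed (iid) covariates, by applying the argument of \citet{Wald1949} to blocks of observations on a compactified parameter space. Among the problems they leave open are the GP family, whose support moves with the parameter, and dependent or nonidentically distributed observations.

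Both proofs rest on a law of large numbers for the log-likelihood. Such a law need not hold when a covariate is an unbounded trend or a lagged response. When it does hold, its limit does not see the coefficient of an increasingly rare event or of a fading effect. One would like to know whether the CMLE still converges in these situations and, when it does not, whether another estimator would.

The purpose of this paper is to answer that question for the models
\begin{align}
\label{eq:frechet}
\pr(Y_i\le y\mid \bX_i=\bx)&=\exp\bigl[-\bigl(y\,e^{-\bbeta^\tr\bx}\bigr)^{-\alpha}\bigr],
&(\alpha,\bbeta)&\in(0,\infty)\times\Rp,\\
\label{eq:gp}
\pr(Y_i> y\mid \bX_i=\bx)&=\bigl(1+\xi\,y\,e^{-\bbeta^\tr\bx}\bigr)_+^{-1/\xi},
&(\xi,\bbeta)&\in[-1,\infty)\times\Rp,
\end{align}
where $y>0$. We work under exact specification throughout.

Our main result is not specific to extremes. Suppose that a dominated model has a log-likelihood that is concave in $\theta\in\reals^d$, and let $T_n$ be any sequence of estimators. We show that for Lebesgue-almost every true value $\td$, almost surely on the event $\{T_n\to\td\}$, the maximum likelihood estimator $\est$ satisfies
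\begin{equation}
\label{eq:intro}
\est\to\td\qquad\text{and}\qquad
\limsup_{n\to\infty}\norm{\est-\td}_n\le2\limsup_{n\to\infty}\norm{T_n-\td}_n .
\end{equation}
Here $\norm{\cdot}_n$ is any given sequence of data-dependent seminorms. There is no assumption on dependence, stationarity, smoothness, moments or compactness. Consistency and almost sure rates of maximum likelihood, at almost every parameter, can thus be read off from whichever estimator is easiest to analyze.

For a fixed design $\bx_1,\bx_2,\ldots$ that spans $\Rp$, an invariance argument removes the exceptional set of parameters. Put $S_n=\sum_{i\le n}\bx_i\bx_i^\tr$. In the Fr\'echet model, the CMLE of $\alpha$ is always strongly consistent. That of $\bc^\tr\bbeta$ is strongly consistent if $\bc^\tr S_n^{-1}\bc\to0$, and otherwise no estimator is consistent. The GP model takes more work, because its log-likelihood is not jointly concave. For a model with an intercept and a true shape $\xd>-1$, we again obtain a necessary and sufficient condition. It is the Fr\'echet one if $\xd>-1/2$ and a weaker one otherwise.

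The proof of \Cref{eq:intro} starts from the martingale argument of \citet{Doob1949}. The idea of using it for a frequentist estimator is due to \citet{Sternby1977} and \citet{RootzenSternby1984}, and is known as Bayesian embedding \citep{Kumar1990}: with Gaussian errors, the least squares estimator is a posterior mean, which yields its consistency at almost every parameter under feedback. In other models the maximum likelihood estimator is not a posterior mean. Our observation is that log-concavity still ties it to the posterior closely enough to transfer both consistency and rates. The traditional use of concavity, which turns pointwise convergence of a criterion into convergence of its maximizers \citep{Haberman1989,HjortPollard1993}, needs a limiting criterion, and ours does not. Without concavity, maximum likelihood may fail where other estimators succeed \citep{Bahadur1958,Ferguson1982}.

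The condition $\bc^\tr S_n^{-1}\bc\to0$ is that of \citet{LaiRobbinsWei1979} for least squares. \citet{ChenHuYing1999} state a counterpart for generalized linear models with bounded covariates. The strong consistency theorems for convex M-estimators in \citet{WangHu2015} and its references assume a decaying maximal leverage. These results do not cover an unknown shape parameter or a moving support. The change of regime at $\xi=-1/2$ goes back to \citet{Smith1985}; see \citet{Smith1994} for regression.

\Cref{sec:framework} presents the models, the designs and the relevant notion of identifiability. \Cref{sec:comparison} states the comparison theorem in an abstract setting, \Cref{sec:consistency} derives the consistency theorems, and \Cref{sec:conclusion} concludes. The proofs are in \Cref{sec:proofs_framework,sec:proofs_comparison,sec:proofs_consistency}.

We write $|\cdot|$ for the Euclidean norm, $\be_1$ for the first unit vector, $\bm 1$ for a vector of ones and $\ind$ for an indicator. True parameter values carry a dagger. Expressions in $\xi$ are extended to $\xi=0$ by continuity.

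\section{Regression Models and Conditional Maximum Likelihood Estimators}
\label{sec:framework}

\subsection{The Models and the Objective Functions}

On the logarithmic scale, both models take the form
\begin{equation}
\label{eq:location}
\ln Y_i=\bbeta^\tr\bX_i+\eps_i,
\end{equation}
with iid errors whose density $f$ is log-concave. In the Fr\'echet model, $\alpha\eps_i$ is standard Gumbel. As in \citet{ReverbelSegers2026}, put $\bb=\alpha\bbeta$ and $g(t)=t-e^t$. Up to a term free of the parameter, the log-likelihood is
\begin{equation}
\label{eq:frechet_loglik}
n\ln\alpha+\sum_{i=1}^n g(\bb^\tr\bX_i-\alpha\ln Y_i),
\end{equation}
which is concave in $(\alpha,\bb)$.

In the GP model, the log-density of $\eps_i$ and the log-likelihood are
\begin{equation}
\label{eq:gp_loglik}
\lambda(t,\xi)=t-(1+1/\xi)\ln(1+\xi e^t),
\qquad
\ell_n(\xi,\bbeta)=\sum_{i=1}^n\lambda(\ln Y_i-\bbeta^\tr\bX_i,\xi).
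\end{equation}
We set $\lambda(t,\xi)=-\infty$ if $1+\xi e^t\le0$, except that $\lambda(0,-1)=0$. Then $\lambda$ is upper-semicontinuous on $\reals\times[-1,\infty)$. With $z=e^t$,
\begin{equation}
\label{eq:gp_derivatives}
\partial_t\lambda=\frac{1-z}{1+\xi z},
\qquad
\partial_t^2\lambda=-\frac{(1+\xi)z}{(1+\xi z)^2},
\end{equation}
so that $\ell_n$ is concave in $\bbeta$ for each $\xi\ge-1$. Shapes below $-1$ are excluded because the density is then unbounded. In either model, a CMLE is any maximizer over the whole parameter space displayed in \Cref{eq:frechet} or \Cref{eq:gp}.

\subsection{The Designs}

We consider two sampling schemes.

\begin{condition}[Fixed design]
\label{cond:fixed}
The covariates $\bX_i=\bx_i$, $i\ge1$, are deterministic and span $\Rp$. The responses are independent.
\end{condition}

\begin{condition}[Predetermined covariates]
\label{cond:predetermined}
The conditional law of $\bX_i$ given $(\bX_j,Y_j)_{j<i}$ does not depend on the parameter. The model describes the conditional law of $Y_i$ given $\bX_i$ and $(\bX_j,Y_j)_{j<i}$.
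\end{condition}

Under \Cref{cond:fixed}, the matrix $S_n$ is invertible for large $n$, and only such $n$ are considered. Random covariates that are independent of the errors reduce to this case by conditioning. \Cref{cond:predetermined} allows lagged responses and any other form of feedback.

\subsection{Identifiability}

Under \Cref{cond:fixed}, define the Hellinger affinity of the error density and a set of directions by
\begin{equation}
\label{eq:N}
A(u)=\int_\reals\sqrt{f(t)f(t-u)}\,dt,
\qquad
\cN_f=\Bigl\{\bh\in\Rp:\sum_{i\ge1}\bigl[1-A(\bx_i^\tr\bh)\bigr]<\infty\Bigr\}.
\end{equation}
These are the directions in which the whole infinite sample carries a finite amount of information. We call $\bc^\tr\bbeta$ \emph{identifiable} if $\bc\perp\cN_f$. For $\xi>-1$ and $u\neq0$, put
\begin{equation}
\label{eq:omega}
\omega_\xi(u)=
\begin{cases}
u^2&\text{if }\xi>-1/2,\\
u^2\ln(e+1/|u|)&\text{if }\xi=-1/2,\\
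|u|^{-1/\xi}&\text{if }-1<\xi<-1/2,
\end{cases}
\end{equation}
and let $\omega_\xi(0)=0$. The next proposition collects standard facts in the tradition of \citet{Kakutani1948} and \citet{Shepp1965}.

\begin{proposition}[Identifiability]
\label{prop:identifiability}
Assume \Cref{cond:fixed} and \Cref{eq:location}, with $f$ log-concave.
\begin{enumerate}[label=(\roman*)]
\item If $\bc^\tr\bbeta$ is not identifiable, then no sequence of estimators converges to it in probability at every $\bbeta$, even if $f$ is known.
\item In the Fr\'echet model, $\cN_f=\{\bh:\sum_i(\bx_i^\tr\bh)^2<\infty\}$. In the GP model with shape $\xi>-1$, we have $\cN_f=\{\bh:\sum_i\omega_\xi(\bx_i^\tr\bh)<\infty\}$.
\item In the Fr\'echet model, and in the GP model with $\xi>-1/2$, the combination $\bc^\tr\bbeta$ is identifiable if and only if $\bc^\tr S_n^{-1}\bc\to0$.
\end{enumerate}
\end{proposition}

\section{A Comparison Theorem for Concave Log-Likelihoods}
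\label{sec:comparison}

Let $(\cF_n)_{n\ge1}$ be a filtration on a set $\Omega$ and let $\cF$ be the $\sigma$-field that it generates. Let $\pr_\theta$, $\theta\in\Theta$, be probability measures on $\cF$, where $\Theta\subseteq\reals^d$ is a convex Borel set with nonempty interior.

\begin{condition}[Concavity]
\label{cond:concave}
For every $n$, the restrictions of the $\pr_\theta$ to $\cF_n$ have densities $L_n(\theta)$ with respect to a $\sigma$-finite measure $\nu_n$ on $\cF_n$. The map $L_n:\Theta\times\Omega\to[0,\infty)$ is measurable for the product of the Borel $\sigma$-field and $\cF_n$, and $\theta\mapsto\ln L_n(\theta)\in[-\infty,\infty)$ is concave.
\end{condition}

Set $L_n=0$ outside $\Theta$ and define
\[
C_n(r)=\bigl\{\theta\in\Theta:L_n(\theta)\ge e^{-r}\sup L_n\bigr\},
\qquad
\Omega_0=\Bigl\{\int L_n(\theta)\,d\theta<\infty\text{ for some }n\Bigr\}.
\]
At a given sample point, a sequence $(\est)$ is a \emph{near-maximizer} if there is an $r<\infty$ such that $\est\in C_n(r)$ for all large $n$. Exact maximizers are included. Our conclusions hold for all near-maximizers simultaneously, so no measurable selection is involved.

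An \emph{estimator} $T_n$ is an $\cF_n$-measurable vector in $\reals^d$. A sequence of random seminorms $\norm{\cdot}_n$ on $\reals^d$ is \emph{adapted} if $\norm{v}_n$ is $\cF_n$-measurable for each $v$. Examples are $a_n|v|$ and $a_n|\bc^\tr v|$, with $a_n>0$ deterministic or computed from the data. A statement holds \emph{almost everywhere} if it holds $\pr_{\td}$-almost surely for Lebesgue-almost every $\td\in\Theta$.

\begin{theorem}[Comparison]
\label{thm:comparison}
Assume \Cref{cond:concave}. Let $T_n$ be estimators, let $\norm{\cdot}_n$ be adapted seminorms, and let $R:\Omega\to[0,\infty]$ be $\cF$-measurable. Suppose that
\[
\limsup_{n\to\infty}\norm{T_n-\td}_n\le R\qquad\text{almost everywhere.}
\]
Then, almost everywhere on $\Omega_0$, near-maximizers exist and all of them satisfy
\[
\limsup_{n\to\infty}\norm{\est-T_n}_n\le R
\qquad\text{and}\qquad
\limsup_{n\to\infty}\norm{\est-\td}_n\le2R .
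\]
\end{theorem}

In the first two parts of the next result, nothing is assumed of the competitor: the comparison is made on the event where it happens to succeed.

\begin{theorem}[Pathwise form]
\label{thm:pathwise}
Assume \Cref{cond:concave}. Let $T_n$ be estimators, let $\norm{\cdot}_n$ be adapted seminorms and let $\norm{\cdot}$ be a fixed seminorm. The following hold almost everywhere.
\begin{enumerate}[label=(\roman*)]
\item On $\{T_n\to\td\}$, the event $\Omega_0$ occurs, and every near-maximizer satisfies
\[
\est\to\td\qquad\text{and}\qquad
\limsup_{n\to\infty}\norm{\est-T_n}_n\le\limsup_{n\to\infty}\norm{\td-T_n}_n .
\]
In particular, \Cref{eq:intro} holds on that event.
\item On $\Omega_0\cap\{\norm{T_n-\td}_n\to0\}$, every near-maximizer satisfies $\norm{\est-\td}_n\to0$.
\item If $\norm{T_n-\theta}\to0$ in $\pr_\theta$-probability for Lebesgue-almost every $\theta$, then, on $\Omega_0$, every near-maximizer satisfies $\norm{\est-\td}\to0$.
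\item On $\Omega_0$, we have $\norm{\est-\td}\to0$ for every near-maximizer if and only if the $\norm{\cdot}$-diameter of $C_n(1)$ tends to zero.
\end{enumerate}
\end{theorem}

Part~(iv) expresses consistency in terms of the observed likelihood alone. Three remarks concern sharpness.
\begin{itemize}
\item The factor two cannot be lowered. Take an iid sample from the uniform law on $[\theta-\frac12,\theta+\frac12]$. The maximizers form an interval with center $T_n$ and half-length $w_n$, and this interval contains $\td$. For $\norm{v}_n=|v|/w_n$ we may thus take $R=1$. If $\est$ is the left endpoint, then $\norm{\est-\td}_n$ is uniform on $[0,2]$ for each $n$. Its limit superior therefore exceeds any number below $2$ with positive probability.

\item The null set of parameters cannot be omitted. For \Cref{eq:intro}, a constant $T_n$ shows this. For part~(iv), take Example~1 of \citet{LaiWei1982} with Gaussian errors. In that feedback design, $C_n(1)$ shrinks, but the least squares estimator is inconsistent at the parameter for which the feedback rule is built.

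\item Near-maximizers cannot be replaced by the points with $L_n(\theta)\ge L_n(\td)$, which are the ones that Wald's argument controls. Take two Gaussian samples with unknown means, unit variance and sizes $n_1,n_2\to\infty$, where $n_2=o(\ln\ln n_1)$. These points form an ellipse with a semi-axis of length at least $|\bar\eps_1|\sqrt{n_1/n_2}$, where $\bar\eps_1$ is the mean error in the first sample. That length is almost surely unbounded by the law of the iterated logarithm, although the maximum likelihood estimator is strongly consistent.
\end{itemize}

\section{Consistency}
\label{sec:consistency}

\subsection{Known Error Distribution}

We begin with a known error density, as a step towards the GP model. The density may be discontinuous and its support may be bounded.

\begin{theorem}
\label{thm:location}
Assume \Cref{cond:fixed} and \Cref{eq:location}, with $f$ a known log-concave density. Let $\bd\in\Rp$ be arbitrary.
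\begin{enumerate}[label=(\roman*)]
\item If $\bc^\tr\bbeta$ is identifiable, then, almost surely, $\bc^\tr\hat\bbeta_n\to\bc^\tr\bd$ for every near-maximizer.
\item Let $a_n>0$ and $R\ge0$ be deterministic. Suppose that some real-valued estimators satisfy $\limsup_n a_n|T_n-\bc^\tr\bbeta|\le R$, $\pr_\bbeta$-almost surely for Lebesgue-almost every $\bbeta$. Then, almost surely, $\limsup_n a_n|\bc^\tr(\hat\bbeta_n-\bd)|\le2R$ for every near-maximizer.
\end{enumerate}
\end{theorem}

\subsection{Fr\'echet Regression}

\begin{theorem}
\label{thm:frechet}
Consider the model in \Cref{eq:frechet}, with both $\alpha$ and $\bbeta$ unknown.
\begin{enumerate}[label=(\roman*)]
\item Assume \Cref{cond:predetermined}. Let $(\tilde\alpha_n,\tilde\bbeta_n)$ be any estimators and let $\norm{\cdot}_n$ be adapted seminorms on $\Rp$. For Lebesgue-almost every $(\ad,\bd)$, almost surely on the event $\{(\tilde\alpha_n,\tilde\bbeta_n)\to(\ad,\bd)\}$, the CMLE exists for all large $n$, converges to $(\ad,\bd)$, and satisfies
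\[
\limsup_{n\to\infty}\norm{\hat\bbeta_n-\bd}_n\le2\limsup_{n\to\infty}\norm{\tilde\bbeta_n-\bd}_n .
\]
\item Assume \Cref{cond:fixed} and let $(\ad,\bd)$ be arbitrary. Almost surely, the CMLE exists for all large $n$ and $\hat\alpha_n\to\ad$. If $\bc^\tr S_n^{-1}\bc\to0$, then $\bc^\tr\hat\bbeta_n\to\bc^\tr\bd$ almost surely. Otherwise, no estimator of $\bc^\tr\bbeta$ is consistent at every $\bbeta$, even if $\ad$ is known.
\end{enumerate}
\end{theorem}

If the covariates are iid and not concentrated on a proper subspace, then $S_n^{-1}\to0$ almost surely, by truncation and the law of large numbers. Part~(ii) therefore gives strong consistency of the CMLE in the setting of \citet{ReverbelSegers2026}.

\Cref{thm:pathwise} also applies with a covariate-dependent tail parameter. If that parameter is $\bm a^\tr\bx>0$ and the log-scale is $\bb^\tr\bx/\bm a^\tr\bx$, then an observation contributes $\ln(\bm a^\tr\bx)+g(\bb^\tr\bx-\bm a^\tr\bx\ln y)$ to the log-likelihood, which is concave in $(\bm a,\bb)$.

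\subsection{Generalized Pareto Regression}

Here the shape parameter lies outside both the concavity and the invariance of the model. We first localize the CMLE by bounds that do not depend on the design. In the two lemmas, the model is that of \Cref{eq:gp} with $\xd>-1$, \Cref{cond:fixed} holds, and the constants $C$ and $r$ depend on $\xd$ and $p$ only.

\begin{lemma}[Global bounds]
\label{lem:global}
Almost surely, for all large $n$, the set
\[
U_n=\bigl\{(\xi,\bbeta)\in[-1,\infty)\times\Rp:\ell_n(\xi,\bbeta)\ge\ell_n(\xd,\bd)\bigr\}
\]
is compact, and each of its points satisfies
\begin{align*}
\ell_n(\xi,\bbeta)-\ell_n(\xd,\bd)&\le C\ln n,
& n(\xi-\xd)^2&\le C\ln n,\\
\min_{i\le n}\lambda(\ln Y_i-\bbeta^\tr\bx_i,\xi)&\ge-C\ln n,
& (\bbeta-\bd)^\tr S_n(\bbeta-\bd)&\le C(\ln n)^3.
\end{align*}
\end{lemma}

The last bound does not give consistency under the minimal condition, because the information on $\bc^\tr\bbeta$ may grow arbitrarily slowly. The next lemma closes that gap. After a vanishing correction, the CMLE is a near-maximizer of the likelihood in which the shape is known.

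\begin{lemma}[Reduction to a known shape]
\label{lem:reduction}
Suppose that the first coordinate of every $\bx_i$ is one. Almost surely, for all large $n$ and every maximizer $(\hat\xi_n,\hat\bbeta_n)$ of $\ell_n$, there are $\rho_n\in[0,(\ln n)^{-2}]$ and $\delta_n$ with $n\delta_n^2\le C\ln n$ such that
\[
\bbeta_n^*=\bd+(1-\rho_n)(\hat\bbeta_n-\bd+\delta_n\be_1)
\quad\text{satisfies}\quad
\ell_n(\xd,\bbeta_n^*)\ge\sup_{\bbeta\in\Rp}\ell_n(\xd,\bbeta)-r .
\]
\end{lemma}

For $\xd>-1/2$, the correction comes from the scale parameter $\sigma(1+\xi)$, which is orthogonal to $\xi$ in the sense of \citet{CoxReid1987}; see \citet{ChavezDavison2005}. For $\xd\le-1/2$, it comes from the upper endpoint $\sigma/|\xi|$.

\begin{theorem}
\label{thm:gp}
Consider the model in \Cref{eq:gp} under \Cref{cond:fixed}, and suppose that the first coordinate of every $\bx_i$ is one. Let $(\xd,\bd)\in(-1,\infty)\times\Rp$ be arbitrary. Almost surely, $\ell_n$ attains its maximum over $[-1,\infty)\times\Rp$ for all large $n$. The following statements hold almost surely for every sequence of maximizers.
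\begin{enumerate}[label=(\roman*)]
\item $\hat\xi_n-\xd=O\bigl(\sqrt{(\ln n)/n}\bigr)$.
\item We have $\bc^\tr\hat\bbeta_n\to\bc^\tr\bd$ provided that
\begin{equation}
\label{eq:gp_condition}
\sum_{i\ge1}\omega_{\xd}(\bx_i^\tr\bh)=\infty\qquad\text{for every $\bh\in\Rp$ with $\bc^\tr\bh\ne0$.}
\end{equation}
\item Let the first coordinate of $\bc$ be zero, and let $a_n>0$ and $R\ge0$ be deterministic. Suppose that some estimators, which may use the value of $\xd$, satisfy $\limsup_n a_n|T_n-\bc^\tr\bbeta|\le R$, $\pr_{\xd,\bbeta}$-almost surely for Lebesgue-almost every $\bbeta$. Then $\limsup_n a_n|\bc^\tr(\hat\bbeta_n-\bd)|\le2R$.
\end{enumerate}
If \Cref{eq:gp_condition} fails, then no estimator of $\bc^\tr\bbeta$ is consistent at every $\bbeta$, even if $\xd$ is known.
\end{theorem}

For $\xd>-1/2$, \Cref{eq:gp_condition} is equivalent to $\bc^\tr S_n^{-1}\bc\to0$. For shorter tails, the observations near the endpoint are so informative that the CMLE converges for some designs on which least squares does not. As an example, take the fading effect $\bx_i=(1,i^{-\nu})^\tr$ with $\nu>0$. The CMLE of the slope is strongly consistent if $\nu\le\max(1/2,-\xd)$, and no consistent estimator exists otherwise.

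\section{Conclusion}
\label{sec:conclusion}

For a concave log-likelihood and at almost every parameter, no consistent estimator improves on the almost sure asymptotic error of maximum likelihood by more than a factor two. For Fr\'echet regression, and for GP regression with an intercept and a shape above $-1$, this principle leads to necessary and sufficient conditions on a fixed design for strong consistency of the unrestricted CMLE at every parameter.

Some limitations remain. The models are correctly specified and of fixed dimension, so the domain-of-attraction setting is not covered. Under feedback, our results hold at almost every parameter only, and they do not include the GP model with an unknown shape. The GEV family with an unknown shape is not treated either: for positive shapes its density is not log-concave.

\section*{Declaration of the use of generative AI}

This manuscript, including its proofs, was produced by an AI system.

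\begin{thebibliography}{99}

\bibitem[Bahadur(1958)]{Bahadur1958}
R.~R. Bahadur. Examples of inconsistency of maximum likelihood estimates. \emph{Sankhy\=a}, 20:207--210, 1958.

\bibitem[Borell(1974)]{Borell1974}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem[B\"ucher et~al.(2025)]{BucherSegersStaud2025}
A.~B\"ucher, J.~Segers, and T.~Staud. Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067, 2025.

\bibitem[Chavez-Demoulin and Davison(2005)]{ChavezDavison2005}
V.~Chavez-Demoulin and A.~C. Davison. Generalized additive modelling of sample extremes. \emph{J. R. Stat. Soc. C}, 54:207--222, 2005.

\bibitem[Chen et~al.(1999)]{ChenHuYing1999}
K.~Chen, I.~Hu, and Z.~Ying. Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Ann. Statist.}, 27:1155--1163, 1999.

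\bibitem[Cox and Reid(1987)]{CoxReid1987}
D.~R. Cox and N.~Reid. Parameter orthogonality and approximate conditional inference. \emph{J. R. Stat. Soc. B}, 49:1--39, 1987.

\bibitem[Davison and Smith(1990)]{DavisonSmith1990}
A.~C. Davison and R.~L. Smith. Models for exceedances over high thresholds. \emph{J. R. Stat. Soc. B}, 52:393--442, 1990.

\bibitem[Doob(1949)]{Doob1949}
J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem[Durrett(2019)]{Durrett2019}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 5th edition, 2019.

\bibitem[Ferguson(1982)]{Ferguson1982}
T.~S. Ferguson. An inconsistent maximum likelihood estimate. \emph{J. Amer. Statist. Assoc.}, 77:831--834, 1982.

\bibitem[Haberman(1989)]{Haberman1989}
S.~J. Haberman. Concavity and estimation. \emph{Ann. Statist.}, 17:1631--1661, 1989.

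\bibitem[Hjort and Pollard(1993)]{HjortPollard1993}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem[Ibragimov and Has'minskii(1981)]{IbragimovHasminskii1981}
I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem[Kakutani(1948)]{Kakutani1948}
S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[Kumar(1990)]{Kumar1990}
P.~R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. \emph{IEEE Trans. Automat. Control}, 35:416--424, 1990.

\bibitem[Lai and Wei(1982)]{LaiWei1982}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.

\bibitem[Lai et~al.(1979)]{LaiRobbinsWei1979}
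T.~L. Lai, H.~Robbins, and C.~Z. Wei. Strong consistency of least squares estimates in multiple regression II. \emph{J. Multivariate Anal.}, 9:343--361, 1979.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Reverbel and Segers(2026)]{ReverbelSegers2026}
M.~Reverbel and J.~Segers. Unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model. arXiv:2609.14607, 2026.

\bibitem[Rootz\'en and Sternby(1984)]{RootzenSternby1984}
H.~Rootz\'en and J.~Sternby. Consistency in least-squares estimation: a Bayesian approach. \emph{Automatica}, 20:471--475, 1984.

\bibitem[Shepp(1965)]{Shepp1965}
L.~A. Shepp. Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.}, 36:1107--1112, 1965.

\bibitem[Smith(1985)]{Smith1985}
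R.~L. Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika}, 72:67--90, 1985.

\bibitem[Smith(1994)]{Smith1994}
R.~L. Smith. Nonregular regression. \emph{Biometrika}, 81:173--183, 1994.

\bibitem[Sternby(1977)]{Sternby1977}
J.~Sternby. On consistency for the method of least squares using martingale theory. \emph{IEEE Trans. Automat. Control}, 22:346--352, 1977.

\bibitem[Wald(1949)]{Wald1949}
A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.}, 20:595--601, 1949.

\bibitem[Wang and Hu(2015)]{WangHu2015}
X.~Wang and S.~Hu. A note on the strong consistency of M-estimates in linear models. arXiv:1505.07178, 2015.

\bibitem[Wong and Shen(1995)]{WongShen1995}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.

\end{thebibliography}

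\appendix
\crefalias{section}{appendix}

\section{\texorpdfstring{Proofs for \Cref{sec:framework}}{Proofs for Section 2}}
\label{sec:proofs_framework}

The appendices use the following classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item A log-concave function on $\reals^d$ with a finite, positive integral is bounded by $Ce^{-|x|/C}$ for some $C>0$.
\item Marginals of log-concave functions are log-concave. A measure $\mu$ with a log-concave density satisfies $\mu((1-s)B+sB')\ge\mu(B)^{1-s}\mu(B')^s$ for compact sets $B,B'$ and $s\in(0,1)$ \citep{Prekopa1973}.
\item A probability measure that is a weak limit of probability measures with log-concave densities has a density with respect to the Lebesgue measure on some affine subspace, possibly a point \citep{Borell1974}. It therefore gives mass zero or one to every affine subspace.
\item If $I_n\to I$ almost surely and $|I_n|\le1$, then $\ex[I_n\mid\cF_n]\to\ex[I\mid\cF]$ almost surely, for a filtration $(\cF_n)$ that generates $\cF$ \citep[Section~4.6]{Durrett2019}.
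\end{enumerate}
The function $A$ in \Cref{eq:N} is even and continuous, and it is log-concave by (F2). Since $A(0)=1$ and $A(u)<1$ for $u\ne0$, it is nonincreasing in $|u|$ and tends to zero at infinity.

\begin{proof}[Proof of \Cref{prop:identifiability}]
\emph{Part~(i).} Take $\bh\in\cN_f$ with $\bc^\tr\bh\ne0$. Then $\bx_i^\tr\bh\to0$, so there is an $s\in(0,1]$ with $A(s\bx_i^\tr\bh)\ge1/2$ for all $i$. As $A(su)\ge A(u)$, the product $\prod_iA(s\bx_i^\tr\bh)$ is positive. The affinity between the laws of the first $n$ observations under $\bbeta$ and under $\bbeta+s\bh$ is thus bounded away from zero, and their total variation distance is bounded away from one. An estimator that is consistent at both points would contradict this.

\emph{Part~(ii).} It suffices to find the order of $1-A(u)$ as $u\downarrow0$. In the Fr\'echet model, $A(u)=1/\cosh(\alpha u/2)$. In the GP model, put $q=\sqrt f$, so that $2[1-A(u)]=\int[q(t+u)-q(t)]^2\,dt$. If $Z$ has the standard GP law with shape $\xi$, then $1/(1+\xi Z)$ is distributed as $U^\xi$, with $U$ uniform on $(0,1)$. For $\xi>-1/2$, \Cref{eq:gp_derivatives} shows that the absolutely continuous function $q$ has a square-integrable derivative. The integral is then asymptotic to $u^2\int(q')^2$.

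For $\xi\le-1/2$, put $a=-1/\xi\in(1,2]$. At a distance $s>0$ below the upper endpoint of its support, $q$ equals $q_0(s)=\sqrt a\,e^{-s/2}(1-e^{-s})^{(a-1)/2}$; set $q_0(s)=0$ for $s\le0$. On some interval $(0,2s_0]$, we have $q_0(s)\asymp s^{(a-1)/2}$ and $q_0'(s)\asymp s^{(a-3)/2}$, while $q_0'$ is square-integrable on $[s_0,\infty)$. Split $\int[q_0(s+u)-q_0(s)]^2\,ds$ at $u$ and $s_0$. The first part is of exact order $u^a$, the second is of exact order $u^2\int_u^{s_0}s^{a-3}\,ds$, and the third is $O(u^2)$. The sum is of exact order $\omega_\xi(u)$.

\emph{Part~(iii).} The number $(\bc^\tr S_n^{-1}\bc)^{1/2}$ is the maximum of $\bc^\tr\bh$ over $\{\bh:\bh^\tr S_n\bh\le1\}$. These compact sets decrease to $\{\bh:\sum_i(\bx_i^\tr\bh)^2\le1\}$, so the maxima decrease to the maximum over the latter set. That set is symmetric and spans $\cN_f$.
\end{proof}

\section{\texorpdfstring{Proofs for \Cref{sec:comparison}}{Proofs for Section 3}}
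\label{sec:proofs_comparison}

We use the same symbol for a probability density and for the measure that it defines. The first lemma is deterministic.

\begin{lemma}[Contraction towards a mode]
\label{lem:contraction}
Let $\pi_n$ be log-concave probability densities on $\reals^d$, let $t_n\in\reals^d$, let $\norm{\cdot}_n$ be seminorms and let $s>0$. Suppose that $B_n=\{x:\norm{x-t_n}_n\le s\}$ satisfies $\pi_n(B_n)\to1$. If $\pi_n(\vartheta_n)\ge e^{-r}\sup\pi_n$ for a fixed $r$ and all large $n$, then $\limsup_n\norm{\vartheta_n-t_n}_n\le s$.
\end{lemma}

\begin{proof}
Let $\eps>0$, put $\kappa=\eps/(2+\eps)$ and let $B_n'=(1-\kappa)\vartheta_n+\kappa B_n$. By log-concavity,
\[
\pi_n(B_n')=\kappa^d\int_{B_n}\pi_n\bigl((1-\kappa)\vartheta_n+\kappa x\bigr)\,dx
\ge\kappa^d\int_{B_n}\pi_n(\vartheta_n)^{1-\kappa}\pi_n(x)^\kappa\,dx
\ge\kappa^de^{-r}\pi_n(B_n).
\]
If $\norm{\vartheta_n-t_n}_n>(1+\eps)s$, then every point of $B_n'$ lies at a distance greater than $(1-\kappa)(1+\eps)s-\kappa s=s$ from $t_n$. The sets $B_n$ and $B_n'$ are then disjoint, so that $\pi_n(B_n)\le(1+\kappa^de^{-r})^{-1}$. This can happen for finitely many $n$ only.
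\end{proof}

By a monotone class argument, $\theta\mapsto\pr_\theta$ is a Markov kernel. On $\Theta\times\Omega$, define the $\sigma$-finite measure $\qr(d\theta,d\omega)=d\theta\,\pr_\theta(d\omega)$. Write $\td$ for the first coordinate, and regard $\cF_n$ and $\cF$ as $\sigma$-fields on the product. By Fubini's theorem, a measurable statement holds almost everywhere if and only if it holds outside a $\qr$-null set.

\begin{proof}[Proof of \Cref{thm:comparison}]
\emph{Step 1: localization.} Put $m_n=\int L_n(\theta)\,d\theta$. The restriction of $\qr$ to $\cF_n$ has density $m_n$ with respect to $\nu_n$. The set $\Omega_0$ is a countable union of sets $E=D\cap\{m_k\le j\}$, where $D\in\cF_k$ and $\nu_k(D)<\infty$. Each such $E$ has $\qr(E)<\infty$. It suffices to work on one of them with $\qr(E)>0$, under the probability measure $\qr_E=\qr(\,\cdot\cap E)/\qr(E)$.

For $n\ge k$ we have $E\in\cF_n$. Hence $0<m_n<\infty$ holds $\qr_E$-almost surely, and the conditional law of $\td$ given $\cF_n$ has the log-concave density $\pi_n=L_n/m_n$. By (F1), $0<\sup L_n<\infty$, so near-maximizers exist.

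\emph{Step 2: concentration around the competitor.} Fix a rational $s>0$ and put $B_n=\{\theta:\norm{\theta-T_n}_n\le s\}$. By hypothesis, $I_n=\ind\{\td\notin B_n,\ R<s\}\to0$ almost surely. Since $T_n$ and the seminorms are adapted,
\[
1-\pi_n(B_n)=\qr_E(\td\notin B_n\mid\cF_n)\le\ex_{\qr_E}[I_n\mid\cF_n]+\qr_E(R\ge s\mid\cF_n).
\]
By (F4) and the $\cF$-measurability of $R$, the right-hand side converges almost surely to $\ind\{R\ge s\}$. Therefore $\pi_n(B_n)\to1$ almost surely on $\{R<s\}$.

\emph{Step 3: conclusion.} On that event, \Cref{lem:contraction} gives $\limsup_n\norm{\est-T_n}_n\le s$ for every near-maximizer. Letting $s$ run through the positive rationals proves the first inequality. The second follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of \Cref{thm:pathwise}]
Let $w$ be the standard Gaussian density restricted to $\Theta$ and normalized. The probability measure $\qr^w=w(\td)\,\qr$ has the same null sets as $\qr$. Under $\qr^w$, the conditional law $\pi_n^w$ of $\td$ given $\cF_n$ has a log-concave density proportional to $wL_n$. Let $\pi_\infty^w$ be the conditional law of $\td$ given $\cF$. Applying (F4) to a countable convergence-determining class of functions shows that $\pi_n^w\to\pi_\infty^w$ weakly, almost surely.

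\emph{Part~(ii).} At each sample point, the set $H=\{\theta\in\reals^d:\norm{T_n-\theta}_n\to0\}$ is either empty or an affine subspace. By (F3), $\qr^w(\td\in H\mid\cF)=\pi_\infty^w(H)\in\{0,1\}$ almost surely. The event $\{\td\in H\}$ thus coincides, up to a null set, with an event $E'\in\cF$. Apply \Cref{thm:comparison} with $R=0$ on $E'$ and $R=\infty$ elsewhere.

\emph{Part~(i).} The same argument, applied to the Euclidean norm, shows that $\{T_n\to\td\}$ coincides up to a null set with an event $E'\in\cF$ on which $T_\infty=\lim T_n$ exists and $\pi_\infty^w$ is the point mass at $T_\infty=\td$.

We check that $\Omega_0$ occurs almost surely on $E'$. Let $\mu_n$ be the locally finite measure with density $L_n$, and let $B$ be the closed ball of radius $1/4$ around $\td$. The Gaussian density is bounded above and below on bounded sets. The weak convergence of $\pi_n^w$ therefore implies, for large $n$, that $\mu_n(B)>0$ and that $\mu_n(B+v)\le e^{-1}\mu_n(B)$ for all unit vectors $v$. For $t>1$, (F2) gives
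\[
\mu_n(B+v)\ge\mu_n(B)^{1-1/t}\mu_n(B+tv)^{1/t},
\qquad\text{whence}\qquad
\mu_n(B+tv)\le e^{-t}\mu_n(B).
\]
Thus $\leb(B)\,\mu_n(\reals^d)=\int\mu_n(B+x)\,dx<\infty$, as required.

Part~(ii) now gives $\est\to\td$. For the inequality, apply \Cref{thm:comparison} with $R=\limsup_n\norm{T_n-T_\infty}_n$ on $E'$ and $R=\infty$ elsewhere.

\emph{Part~(iii).} By dominated convergence, $\norm{T_n-\td}\to0$ in $\qr^w$-probability, and hence almost everywhere along a deterministic subsequence $(n_j)$. Apply part~(ii) to the estimators $T_n'=T_{n_j}$, for $n_j\le n<n_{j+1}$.

\emph{Part~(iv).} If all near-maximizers converge to $\td$, then the diameter $d_n$ of $C_n(1)$ tends to zero. For the converse, work under $\qr_E$, as in the previous proof. Almost surely, $\pi_n$ converges weakly to the conditional law $\pi_\infty$ of $\td$ given $\cF$. Choose $\vartheta_n\in C_n(1/2)$ and let $r\ge1$.

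If $\theta\in C_n(r)$, then $\vartheta_n+(\theta-\vartheta_n)/(2r)\in C_n(1)$ by concavity, so that $\norm{\theta-\vartheta_n}\le2rd_n$. If $\theta\notin C_n(r)$, then $L_n((\vartheta_n+\theta)/2)\ge e^{(2r-1)/4}L_n(\theta)$. Integrating the last inequality, we obtain
\[
\pi_n\{\theta:\norm{\theta-\vartheta_n}>2rd_n\}\le1-\pi_n(C_n(r))\le2^de^{-(2r-1)/4}.
\]
If $d_n\to0$, the $\norm{\cdot}$-distance between two independent draws from $\pi_n$ thus tends to zero in probability, and two independent draws from $\pi_\infty$ are at distance zero. Since $\td$ has conditional law $\pi_\infty$, it follows that $\pi_\infty\{\theta:\norm{\theta-\td}=0\}=1$ almost surely on that event. Hence $\pi_n\{\theta:\norm{\theta-\td}\le s\}\to1$ for every $s>0$, and \Cref{lem:contraction} with $t_n=\td$ completes the proof.
\end{proof}

\section{\texorpdfstring{Proofs for \Cref{sec:consistency}}{Proofs for Section 4}}
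\label{sec:proofs_consistency}

\begin{proof}[Proof of \Cref{thm:location}]
The likelihood $L_n(\bbeta)=\prod_{i\le n}f(\ln Y_i-\bbeta^\tr\bx_i)$ satisfies \Cref{cond:concave}. By (F1) it is integrable once $S_n$ is invertible, so $\Omega_0=\Omega$. The sets $C_n(r)-\bd$ are functions of the errors alone. An almost sure statement about them therefore holds for every $\bd$ as soon as it holds for one.

Part~(ii) now follows from \Cref{thm:comparison}, applied to the seminorms $a_n|\bc^\tr\cdot|$ and, for $\bc\ne\bm0$, the estimators $T_n\bc/|\bc|^2$. By \Cref{thm:pathwise}(iii), part~(i) follows if we find an estimator of $\bc^\tr\bbeta$ that is consistent in probability. To this end we adapt the likelihood ratio method of \citet{IbragimovHasminskii1981}.

\emph{Step 1: a norm suited to the design.} The function $\Psi_n(\bh)=-\sum_{i\le n}\ln A(\bx_i^\tr\bh)$ is convex and even. The set $B_n=\{\Psi_n\le1\}$ is compact, convex and symmetric, with the origin in its interior. It is thus the unit ball of a norm $|\cdot|_n$. By convexity, $\Psi_n(\bh)\le|\bh|_n$ on $B_n$ and $\Psi_n(\bh)\ge|\bh|_n$ outside $B_n$. The sets $B_n$ decrease, and their intersection lies in $\cN_f$ because $1-A\le-\ln A$. If $\bc\perp\cN_f$, it follows that
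\begin{equation}
\label{eq:shrink}
\max_{\bh\in B_n}|\bc^\tr\bh|\to0 .
\end{equation}

\emph{Step 2: tightness in that norm.} Put $\Xi_n(\bh)=L_n(\bd+\bh)/L_n(\bd)$. Then $\ex\,\Xi_n(\bh)\le1$ and $\ex\sqrt{\Xi_n(\bh)}=e^{-\Psi_n(\bh)}$, so that $\ex(1-\sqrt{\Xi_n(\bh)})^2\le2\Psi_n(\bh)$. For $\delta\in(0,1)$ and $\bh\in\delta B_n$, this gives $\pr(\Xi_n(\bh)<1/4)\le8\delta$. By Fubini's theorem and Markov's inequality, the set $H=\{\bh\in\delta B_n:\Xi_n(\bh)\ge1/4\}$ has volume at least $\delta^p\leb(B_n)/2$, with probability at least $1-16\delta$.

Let $K>1$. Suppose that, in addition, $\Xi_n(\bh_0)\ge1/4$ for some $\bh_0$ with $|\bh_0|_n\ge2K+1$. On $(\bh_0+H)/2$ we then have $\Xi_n\ge1/4$ and $|\cdot|_n\ge K$, whence
\[
\int_{|\bh|_n\ge K}\sqrt{\Xi_n(\bh)}\,d\bh\ge2^{-p-2}\delta^p\leb(B_n).
\]
The expectation of the left-hand side is at most $\leb(B_n)\int_K^\infty ps^{p-1}e^{-s}\,ds$. Use Markov's inequality, and choose first $\delta$ small and then $K$ large. We obtain $\sup\{|\bh|_n:\Xi_n(\bh)\ge1/4\}=O_\pr(1)$.

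\emph{Step 3: the estimator.} Let $T_n$ be the first point, in a fixed enumeration of $\mathbb Q^p$, at which $L_n$ is at least a quarter of its supremum over $\mathbb Q^p$. Almost surely, $L_n$ is continuous at $\bd$, so $\Xi_n(T_n-\bd)\ge1/4$. Step~2 and \Cref{eq:shrink} give $\bc^\tr(T_n-\bd)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of \Cref{thm:frechet}]
Take $\theta=(\alpha,\alpha\bbeta)$. Up to a positive factor that is free of $\theta$, the likelihood is the exponential of \Cref{eq:frechet_loglik}, so \Cref{cond:concave} holds. Extended by zero, $L_n$ is continuous on $\reals^{p+1}$. By (F1), it attains its maximum whenever it is integrable.

\emph{Part~(i).} Apply \Cref{thm:pathwise}(i) to $T_n=(\tilde\alpha_n,\tilde\alpha_n\tilde\bbeta_n)$ and to the adapted seminorms $(\alpha,\bb)\mapsto\norm{\bb-\alpha\tilde\bbeta_n}_n$, which vanish at $T_n$. We obtain the convergence of the CMLE, together with
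\[
\limsup_{n\to\infty}\hat\alpha_n\norm{\hat\bbeta_n-\tilde\bbeta_n}_n\le\ad\limsup_{n\to\infty}\norm{\bd-\tilde\bbeta_n}_n .
\]
As $\hat\alpha_n\to\ad>0$, the triangle inequality gives the claim.

\emph{Part~(ii).} For $n>p$, the vector $(\ln Y_i)_{i\le n}$ almost surely lies outside the column space of the design matrix. Since $g(t)\le-|t|$, the likelihood is then integrable for large $n$, so $\Omega_0$ has probability one.

Write $\ln Y_i=\bd^\tr\bx_i+\gamma/\ad+e_i$, where $\gamma$ is the Euler--Mascheroni constant. The $e_i$ are iid and centered, with variance $\sigma^2=\pi^2/(6\ad^2)$. Let $n\tilde\sigma_n^2$ be the residual sum of squares in the regression of $\ln Y_i$ on $(1,\bx_i)$. It differs from $\sum_ie_i^2$ by a nonnegative variable with mean at most $(p+1)\sigma^2$. Hence $\tilde\alpha_n=\pi/(\sqrt6\,\tilde\sigma_n)$ satisfies $\tilde\alpha_n=\ad+O_\pr(n^{-1/2})$. For $\tilde\bbeta_n=S_n^{-1}\sum_i\bx_i(\ln Y_i-\gamma/\tilde\alpha_n)$, we have
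\[
\bc^\tr(\tilde\bbeta_n-\bd)=\sum_{i=1}^n\bc^\tr S_n^{-1}\bx_i\,e_i+\Bigl(\frac\gamma\ad-\frac\gamma{\tilde\alpha_n}\Bigr)\sum_{i=1}^n\bc^\tr S_n^{-1}\bx_i
=O_\pr\bigl((\bc^\tr S_n^{-1}\bc)^{1/2}\bigr),
\]
by a variance computation for the first sum and the Cauchy--Schwarz inequality for the second.

Suppose that $\bc^\tr S_n^{-1}\bc\to0$, which includes $\bc=\bm0$. Apply \Cref{thm:pathwise}(iii) with the seminorm $|\alpha|+|\bc^\tr\bb|$. It yields $(\hat\alpha_n,\bc^\tr\hat\bbeta_n)\to(\ad,\bc^\tr\bd)$ almost surely, for almost every parameter. The pair $(\hat\alpha_n/\ad,\,\ad(\hat\bbeta_n-\bd))$ is the CMLE computed from the responses $\exp(\ad\eps_i)$, whose joint law does not depend on the parameter. The convergence therefore holds at every parameter. The last assertion follows from \Cref{prop:identifiability}.
\end{proof}

In the remaining proofs, $C$ and $c_0$ are positive constants that depend on $\xd$ and $p$ only and may change from line to line. Put $\eps_i=\ln Y_i-\bd^\tr\bx_i$ and $Z_i=e^{\eps_i}$. Let $V_n\subseteq\reals^n$ be the column space of the design matrix. We identify $\bbeta$ with the vector $\bu\in V_n$ given by $u_i=\bx_i^\tr(\bbeta-\bd)$, and write
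\[
\ell_n(\xi,\bu)=\sum_{i=1}^n\lambda(\eps_i-u_i,\xi).
\]

\begin{proof}[Proof of \Cref{lem:global}]
Steps~2 to~4 are a bracketing argument in the manner of \citet{WongShen1995}.

\emph{Step 1: a first localization.} Let $\bar F_\xi(z)=(1+\xi z)_+^{-1/\xi}$, which is nondecreasing in $\xi$, and let $f_\xi=e^{\lambda(\cdot,\xi)}$. On its support, the standard GP density is $\bar F_\xi^{1+\xi}$. It is nonincreasing and at most one, so
\begin{equation}
\label{eq:tail}
f_\xi(t)\le\min\bigl\{e^t,\ 2\bar F_\xi(e^t/2)\bigr\}\le4e^{-|t|/K},
\qquad -1\le\xi\le K,\quad K\ge1 .
\end{equation}
For $\xi>0$, \Cref{eq:gp_derivatives} also gives $\lambda(t,\xi)\le\lambda(0,\xi)\le-\ln(1+\xi)$.

The variables $|\eps_i|$ and $|\lambda(\eps_i,\xd)|=|\eps_i+(1+\xd)\ln\bar F_{\xd}(Z_i)|$ have an exponential moment. Almost surely, for large $n$, their sums over $i\le n$ are thus at most $Cn$ and their maxima are at most $C\ln n$. On $U_n$ we deduce first that $\xi\le K$ for a constant $K\ge1$, and then, from \Cref{eq:tail}, that $|\bu|\le\sum_i|u_i|\le Cn$. Hence
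\[
U_n\subseteq D_n=[-1,K]\times\{\bu\in V_n:|\bu|\le n^2\},
\]
and $U_n$ is compact by upper-semicontinuity.

\emph{Step 2: separation.} Put $\Delta(\xi,u)=\min\{1,u^2+(\xi-\xd)^2\}$. We claim that
\begin{equation}
\label{eq:separation}
\int\sqrt{f_\xi(t-u)f_{\xd}(t)}\,dt\le1-c_0\Delta(\xi,u),\qquad\xi\ge-1,\quad u\in\reals .
\end{equation}
The left-hand side is at most $1-d_*^2/2$, where $d_*$ is the supremum distance between the two GP distribution functions. If $d_*$ is below a fixed threshold, then their medians, and also their upper quartiles, differ by at most $Cd_*$. For scale $e^u$ and shape $\xi$, the median is $e^u(2^\xi-1)/\xi$ and the upper quartile is $2^\xi+1$ times the median. So $(\xi,u)$ is a smooth function of these two quantiles, and $|u|+|\xi-\xd|\le Cd_*$. This proves \Cref{eq:separation}.

\emph{Step 3: brackets.} Put $\delta=n^{-2}$. For $\xi'\ge-1$, define
\[
f^*_{\xi'}(t)=e^{t+\delta}\,\bar F_{\xi'+\delta}(e^{t-\delta})^{1+\xi'}
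\]
where the survival function is positive, and $f^*_{\xi'}(t)=0$ elsewhere. By monotonicity, $f_\xi(s)\le f^*_{\xi'}(t)$ whenever $|s-t|\le\delta$ and $\xi\in[\xi',\xi'+\delta]$. The substitution $v=\bar F_{\xi'+\delta}(e^{t-\delta})$ gives
\[
\int f^*_{\xi'}(t)\,dt=e^{2\delta}\int_0^1v^{-\delta}\,dv\le1+C\delta .
\]
Let $|u-u'|\le\delta$ and $\xi\in[\xi',\xi'+\delta]$. The function $f^*_{\xi'}(\cdot-u')-f_\xi(\cdot-u)$ is nonnegative, with integral at most $C\delta$. By the Cauchy--Schwarz inequality and \Cref{eq:separation},
\begin{equation}
\label{eq:bracket}
J(\xi',u'):=\int\sqrt{f^*_{\xi'}(t-u')f_{\xd}(t)}\,dt\le1-c_0\Delta(\xi,u)+C/n .
\end{equation}

\emph{Step 4: a union bound.} Since $V_n$ has dimension $p$, there is a deterministic grid of at most $Cn^{4p+2}$ points $(\xi',\bu')$ such that every $(\xi,\bu)\in D_n$ satisfies $\xi\in[\xi',\xi'+\delta]$ and $|\bu-\bu'|\le\delta$ for one of them. Let $I$ be $\{1,\ldots,n\}$, or that set with one index removed. By Markov's inequality, the bound
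\[
\prod_{i\in I}\sqrt{f^*_{\xi'}(\eps_i-u_i')/f_{\xd}(\eps_i)}\le n^{4p+5}\prod_{i\in I}J(\xi',u_i')
\]
fails with probability at most $n^{-4p-5}$. Sum over the grid and over $I$, and use the Borel--Cantelli lemma and \Cref{eq:bracket}. Almost surely, for all large $n$, all such $I$ and all $(\xi,\bu)\in D_n$,
\begin{equation}
\label{eq:uniform}
\sum_{i\in I}\bigl[\lambda(\eps_i-u_i,\xi)-\lambda(\eps_i,\xd)\bigr]\le C\ln n-c_0\sum_{i\in I}\Delta(\xi,u_i).
\end{equation}

\emph{Step 5: the four bounds.} Let $(\xi,\bu)\in U_n$. With the full index set, \Cref{eq:uniform} gives the bound on $\ell_n$, as well as $\sum_i\Delta(\xi,u_i)\le C\ln n$. The bound on $\xi$ follows. Omitting the index $j$ and using that the full sum is nonnegative, we find
\[
\lambda(\eps_j-u_j,\xi)\ge\lambda(\eps_j,\xd)-C\ln n\ge-C\ln n .
\]
By \Cref{eq:tail}, this implies $\max_j|u_j|\le C\ln n$. Hence $|\bu|^2\le C(\ln n)^2\sum_i\min(1,u_i^2)\le C(\ln n)^3$.
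\end{proof}

\begin{proof}[Proof of \Cref{lem:reduction}]
All statements below hold almost surely for large $n$, uniformly in $i\le n$ and in the choice of the maximizer $(\hat\xi,\hat\bu)$. We write $a\preceq b$ for $|a|\le C(\ln n)^Cb$.

Put $\bq_i=S_n^{-1/2}\bx_i$ and $k_i=|\bq_i|$. Every $\bv\in V_n$ has the form $v_i=\bq_i^\tr\bh$ with $|\bh|=|\bv|$. Since $\bm1\in V_n$ and $\sum_ik_i^2=p$, we have
\begin{equation}
\label{eq:leverage}
|v_i|\le k_i|\bv|,\qquad k_i\ge n^{-1/2},\qquad\sum_{i=1}^nk_i^{\,y}\le p\,n^{1-y/2}\quad(0<y\le2).
\end{equation}
For $\xi$ near $\xd$, define
\[
s(\xi)=
\begin{cases}
\ln\{(1+\xi)/(1+\xd)\}&\text{if }\xd>-1/2,\\
\ln(\xd/\xi)&\text{if }\xd\le-1/2,
\end{cases}
\qquad
\Lambda(t,\xi)=\lambda(t+s(\xi),\xi).
\]
Consider the concave functions on $V_n$ given by
\[
F(\bv)=\sum_{i=1}^n\Lambda(\eps_i-v_i,\xd)=\ell_n(\xd,\bv),
\qquad
G(\bv)=\sum_{i=1}^n\Lambda(\eps_i-v_i,\hat\xi).
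\]
The vector $\hat\bv=\hat\bu+s(\hat\xi)\bm1$ maximizes $G$. By \Cref{lem:global}, $F$ has a maximizer $\bv^0$, and
\begin{equation}
\label{eq:apriori}
n(\hat\xi-\xd)^2\le C\ln n,\qquad|\hat\bv|+|\bv^0|\preceq1,\qquad0\le F(\bv^0)-F(\bm0)\le C\ln n .
\end{equation}
We take $\delta_n=s(\hat\xi)$. It remains to show that $F((1-\rho_n)\hat\bv)\ge F(\bv^0)-r$.

\medskip
\noindent\textbf{Case 1: $\xd>-1/2$.} Take $\rho=\rho_n=(\ln n)^{-2}$, and put
\[
W_i=1+\frac{1+Z_i}{1+\xd Z_i},
\qquad
m_i=\partial_t\partial_\xi\Lambda(\eps_i,\xd)=\frac{Z_i^2-2Z_i}{(1+\xd Z_i)^2}.
\]
Then $|m_i|\le W_i^2$. Moreover $\ex\,m_i=0$, because
\[
\ex\frac{Z_i^2}{(1+\xd Z_i)^2}=\frac2{(1+\xd)(1+2\xd)}=2\,\ex\frac{Z_i}{(1+\xd Z_i)^2}.
\]
Choose $\tau\in(0,1)$ with $\ex\,W_i^{2+\tau}<\infty$. By the Borel--Cantelli lemma, $\max_{i\le n}W_i\le b_n:=n^{1/(2+\tau)}$ for large $n$.

\emph{Step 1: bounds on the derivatives.} Let $\bv$ be either $(1-\rho)\hat\bv$ or $(1-\rho)\bv^0$. Let $\mathcal R_i$ be the rectangle of points $(t,\zeta)$ with $t$ between $\eps_i$ and $\eps_i-v_i$ and with $\zeta$ between $\xd$ and $\hat\xi$. We claim that $\Lambda$ is smooth on $\mathcal R_i$ and that
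\begin{equation}
\label{eq:derivative_bounds}
\text{its partial derivatives of order $j\in\{1,2,3\}$ are $\preceq W_i^{\,j}$ on $\mathcal R_i$.}
\end{equation}

If $\xd>0$, these derivatives are at most $C(1+|t|)\preceq1$, because the derivatives of $t\mapsto\ln(1+e^t)$ are bounded.

If $\xd=0$, put $z=e^{t+s(\zeta)}$. For $(\xi,\bu)\in U_n$, we have $\xi\le\eta:=n^{-1/3}$. \Cref{lem:global} and the first inequality in \Cref{eq:tail} then give $\bar F_\eta(e^{\eps_i-u_i}/2)\ge n^{-C}$, which implies $e^{\eps_i-u_i}\le C\ln n$. Applying this to $(0,\bm0)$, $(0,\bv^0)$ and $(\hat\xi,\hat\bu)$ shows that $z\preceq1$ on $\mathcal R_i$. Now $\Lambda=t+s(\zeta)-(1+\zeta)z\,\psi(\zeta z)$, where $\psi(y)=y^{-1}\ln(1+y)$ is smooth near zero and $\zeta z\to0$. The derivatives are thus bounded by a polynomial in $z$.

If $\xd<0$, put $D(t,\zeta)=1+\zeta e^{t+s(\zeta)}$. Where $D>0$, the derivatives of order $j$ are at most $CD^{-j}$. The factor $e^t$ is bounded on $\mathcal R_i$, so moving $\zeta$ changes $D$ by an amount that is $\preceq n^{-1/2}$, and hence $o(\rho/b_n)$. In particular, $D(\eps_i,\zeta)\ge1/(2W_i)$. Further, $D$ is concave in $t$, and it is positive at $(\eps_i-\hat v_i,\hat\xi)$ and at $(\eps_i-v_i^0,\xd)$. Hence $D\ge\rho/(2W_i)$ along the side $\zeta=\hat\xi$ of $\mathcal R_i$ for the first choice of $\bv$, and along the side $\zeta=\xd$ for the second. It follows that $D\ge\rho/(4W_i)$ on all of $\mathcal R_i$. This proves \Cref{eq:derivative_bounds}.

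\emph{Step 2: the cross term.} Put $\bar F=F-F(\bm0)$ and $\bar G=G-G(\bm0)$. For both choices of $\bv$,
\[
\bar G(\bv)-\bar F(\bv)=\int_{\xd}^{\hat\xi}\sum_{i=1}^n\bigl[\partial_\xi\Lambda(\eps_i-v_i,\zeta)-\partial_\xi\Lambda(\eps_i,\zeta)\bigr]\,d\zeta .
\]
By \Cref{eq:leverage,eq:apriori}, $|v_i|+|\zeta-\xd|\preceq k_i$. By \Cref{eq:derivative_bounds}, the $i$th summand is $\preceq W_i$, and it also equals $-v_im_i$ plus a remainder that is $\preceq k_i^2W_i^3$. Using the first bound when $k_iW_i>1$ and the second otherwise, we get
\begin{equation}
\label{eq:cross}
\bar G(\bv)-\bar F(\bv)\preceq n^{-1/2}\biggl(\Bigl|\sum_{i=1}^n\bq_im_i\ind\{k_iW_i\le1\}\Bigr|+\sum_{i=1}^nW_i\min(1,k_iW_i)^2\biggr).
\end{equation}

For large $n$, neither sum changes if its terms are multiplied by $\ind\{W_i\le b_n\}$. In each sum, the truncated terms are independent and bounded in norm by $b_n$. Their squared norms are at most $W_i^2\min(1,k_iW_i)^2\le k_i^\tau W_i^{2+\tau}$. By \Cref{eq:leverage}, their second moments thus add up to at most $Cn^{1-\tau/2}$. Since $\ex\,m_i=0$, the mean of the first truncated sum has norm at most
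\[
\sum_{i=1}^nk_i\,\ex\bigl[W_i^2\,\ind\{W_i>\min(1/k_i,b_n)\}\bigr]
\le C\sum_{i=1}^nk_i(k_i^\tau+b_n^{-\tau})
\le C\bigl(n^{(1-\tau)/2}+n^{1/2}b_n^{-\tau}\bigr).
\]
The mean of the second is at most $\sum_ik_i^{1+\tau}\ex\,W_i^{2+\tau}\le Cn^{(1-\tau)/2}$.

By Bernstein's inequality, applied to each coordinate, both truncated sums are within $C(n^{1/2-\tau/4}+b_n)\ln n$ of their means, outside an event of probability at most $n^{-2}$. The Borel--Cantelli lemma shows that both sums in \Cref{eq:cross} are almost surely $O(n^{1/2-\tau'})$ for some $\tau'>0$. Hence $\bar G(\bv)-\bar F(\bv)\to0$.

\emph{Step 3: conclusion.} The functions $\bar F$ and $\bar G$ are concave and vanish at the origin, and $\hat\bv$ maximizes $\bar G$. Using Step~2 twice,
\begin{align*}
\bar F((1-\rho)\hat\bv)&=\bar G((1-\rho)\hat\bv)+o(1)\ge(1-\rho)\,\bar G(\hat\bv)+o(1)\\
&\ge(1-\rho)\,\bar G((1-\rho)\bv^0)+o(1)=(1-\rho)\,\bar F((1-\rho)\bv^0)+o(1)\\
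&\ge(1-\rho)^2\bar F(\bv^0)+o(1).
\end{align*}
By \Cref{eq:apriori}, $\rho\,\bar F(\bv^0)\to0$. The lemma therefore holds with $r=1$.

\medskip
\noindent\textbf{Case 2: $-1<\xd\le-1/2$.} Take $\rho_n=0$. With $\kappa(\xi)=-1-1/\xi>0$, we now have
\[
\Lambda(t,\xi)=t+s(\xi)+\kappa(\xi)\ln(1+\xd e^t).
\]
Up to an additive constant, $\{\kappa(\xd)/\kappa(\hat\xi)\}\,G(\bv)$ thus equals $F(\bv)+\eta\sum_iv_i$, where $\eta=1-\kappa(\xd)/\kappa(\hat\xi)$ satisfies $n\eta^2\le C\ln n$. Put $\bw=\hat\bv-\bv^0$ and $\Gamma=F(\bv^0)-F(\hat\bv)$. Since $\hat\bv$ maximizes $G$, we have $\Gamma\le\eta\sum_iw_i$.

\emph{Step 1: an upper bound.} Let $I=\{i\le n:k_i\le n^{-1/4}\}$, whose complement has at most $p\sqrt n$ elements. Define $y\ge0$ by $y^2=(\ln n)\sum_{i\in I}w_i^2$. As $|\bw|\preceq1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:Gamma_upper}
\Gamma\le|\eta|\Bigl(y\sqrt{n/\ln n}+\sqrt p\,n^{1/4}|\bw|\Bigr)\le Cy+1 .
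\end{equation}

\emph{Step 2: a lower bound.} The function $F$ is smooth on the open convex subset of $V_n$ where it is finite. That set contains $\bv^0$ and $\hat\bv$, and the gradient of $F$ vanishes at $\bv^0$. Hence
\[
\Gamma=\int_0^1(1-t)\sum_{i=1}^nw_i^2\,\bigl|(\partial_t^2\lambda)(\eps_i-v_i^0-tw_i,\xd)\bigr|\,dt .
\]
Put $D_i=1+\xd Z_i$. For $i\in I$, we have $|v_i^0|+|w_i|\preceq n^{-1/4}$. Along the segment, $z=Z_ie^{-v_i^0-tw_i}$ thus satisfies $z\ge Z_i/2$ and $0<1+\xd z\le D_i+n^{-1/10}$. If $D_i\le1/2$, then $Z_i\ge1/2$. By \Cref{eq:gp_derivatives},
\[
\Gamma\ge c_0\sum_{i\in I}\chi_iw_i^2,
\qquad\text{where}\qquad
\chi_i=\frac{\ind\{D_i\le1/2\}}{(D_i+n^{-1/10})^2}\in[0,n^{1/5}].
\]
With $a=-1/\xd\in(1,2]$, the density of $D_i$ on $(0,1)$ is $ax^{a-1}\ge x$. Therefore $\ex\,\chi_i\ge c_0\ln n$.

Each entry of the matrix $\sum_{i\in I}(\chi_i-\ex\,\chi_i)\bq_i\bq_i^\tr$ is a sum of independent centered variables. Their squared ranges add up to at most $n^{2/5}\sum_{i\in I}k_i^4\le p\,n^{-1/10}$. By Hoeffding's inequality and the Borel--Cantelli lemma, the matrix is almost surely $O(n^{-1/30})$. Since $w_i=\bq_i^\tr\bh$ with $|\bh|\preceq1$, we conclude that
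\begin{equation}
\label{eq:Gamma_lower}
\Gamma\ge c_0y^2-1 .
\end{equation}
Together, \Cref{eq:Gamma_upper,eq:Gamma_lower} bound $y$, and then $\Gamma$, by a constant.
\end{proof}

\begin{proof}[Proof of \Cref{thm:gp}]
The upper-semicontinuous function $\ell_n$ attains its maximum on the nonempty compact set $U_n$ of \Cref{lem:global}, and that maximum is global. The same lemma gives part~(i).

By \Cref{lem:reduction}, $(\bbeta_n^*)$ is a near-maximizer in the model of \Cref{thm:location} with the known log-concave error density $e^{\lambda(\cdot,\xd)}$. Moreover,
\[
\bc^\tr(\hat\bbeta_n-\bd)=\frac{\bc^\tr(\bbeta_n^*-\bd)}{1-\rho_n}-\delta_n\,\bc^\tr\be_1,
\qquad\rho_n\to0,\quad\delta_n\to0 .
\]
By \Cref{prop:identifiability}(ii), \Cref{eq:gp_condition} says that $\bc^\tr\bbeta$ is identifiable. Part~(ii) thus follows from \Cref{thm:location}(i). If $\bc^\tr\be_1=0$, the last term vanishes, and part~(iii) follows from \Cref{thm:location}(ii). The final assertion is \Cref{prop:identifiability}(i).
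\end{proof}

\end{document}
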